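# Model Selection in Contextual Bandits with a Complexity-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic contextual bandits with $K$ arms and $M$ model classes of finite VC-subgraph dimension, one of which is realizable. Krishnamurthy and Athey (2021) bound the regret by an instance-dependent constant plus $\tilde O(\sqrt{Kd_{i^*}T})$, the minimax rate of the smallest realizable class. We show that the leading term need not depend on this class at all. For every $\varepsilon>0$, we give an algorithm based on offline regression whose regret is almost surely at most a finite instance-dependent quantity plus $\varepsilon\sqrt{T\ln T}$, whatever $d_{i^*}$, $K$ and $M$ are. No gap, margin or diversity condition is needed. The order is exact: for some classes, no algorithm has regret $o(\sqrt{T\ln T})$ on every instance. The algorithm also has a finite-time guarantee that includes the earlier theorem as a special case. The trade-off between its two guarantees is optimal up to universal constants.

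## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, picks one of $K$ arms, and observes the reward of that arm. Regression-based algorithms fit a reward model to past data, and explore at a rate matched to the complexity of the model class. Model selection asks what can be guaranteed when the right class is an unknown member of a list $\mathcal F_1,\dots,\mathcal F_M$.

The usual target is $\sqrt{Kd_{i^*}T}$, where $d_{i^*}$ is the complexity of the smallest realizable class. Marinov and Zimmert (2021) showed that this target cannot be met uniformly over instances. Krishnamurthy and Athey (2021) meet it on each instance once the horizon is large enough. Their algorithm, Mod-IGW, has regret $\tilde O(\beta+\sqrt{Kd_{i^*}T})$. Here $\beta$ is the time needed to discard the misspecified classes, and it is unbounded over instances.

Our starting point is that a minimax lower bound does not constrain the leading term of such a guarantee, because its hard instance changes with $T$. So what is the best leading term?

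We show that its order is exactly $\sqrt{T\ln T}$, and that its constant can be any positive number but cannot be zero. Our algorithm learns a *screening rule* that certifies most suboptimal context–arm pairs as suboptimal. It explores those pairs lightly and the remaining pairs heavily. Heavy exploration removes the factor $d_{i^*}$ from the estimation error, and it is cheap because few remaining pairs are suboptimal.

The table omits universal constants and writes $\ell=\ln(MT/\delta)$. Its first row is stated for the oracle of Section 2.1.

| | Bound at every horizon | Eventual bound on each instance |
|---|---|---|
| Mod-IGW | $d_{i^*}\sqrt{KT\ell}$ | $\sqrt{Kd_{i^*}T\ell}$ |
| This paper, $u=1$ | $d_{i^*}\sqrt{KT\ell}$ | $\sqrt{KT\ln T}$ |
| This paper, any $u\in(0,1]$ | $(d_{i^*}/u)\sqrt{KT\ell}$ | $u\sqrt{KT\ln T}$ |

### 1.1 Related Work

**Testing strategies.** Foster et al. (2019) test nested linear classes under a diversity condition. Krishnamurthy and Athey (2021), the closest work to ours, treat general classes through offline oracles. Ghosh et al. (2021) reach the known-class rate under a separation condition. Krishnamurthy et al. (2024) reach it under conditions on how the classes grow. All of these aim at the rate of the realizable class.

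**Master algorithms.** Corralling (Agarwal et al., 2017) and regret balancing (Pacchiano et al., 2020, 2024) compete with the best of several base learners. For finite policy classes of log-size $d$, Marinov and Zimmert (2021) obtain the frontier $\max\{u,d/u\}\sqrt T$. Their matching stochastic lower bound is for proper algorithms. We show that the term $d/u$ can be made transient on every instance.

**Instance-wise rates.** Foster et al. (2020) improve on the minimax rate when gaps are large and a disagreement coefficient is small. We assume neither. In passive learning, the dimension can persist in the rate of a fixed instance (Antos and Lugosi, 1998). In noiseless active learning, Balcan et al. (2010) and Hanneke (2012) showed that passive rates can always be improved asymptotically for VC classes. We know of no earlier analogue for regret.

**Ideas we borrow.**

- Inverse gap weighting is due to Abe and Long (1999). Our induction follows Foster and Rakhlin (2020) and Simchi-Levi and Xu (2020), in a per-context form as in Qin and Zhang (2026).
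- The test for the class index is that of Krishnamurthy and Athey (2021).
- Concentrating exploration on plausible arms found by least squares follows Foster et al. (2018, 2020).
- Theorem 1 adapts Hanneke's (2012) argument with shatterable tuples to real-valued classes. It is related to the bracketing theorem of Adams and Nobel (2012).
- The search over rules is identification by enumeration (Gold, 1967).
- The lower bound hides one of many weakly correlated alternatives, as Marinov and Zimmert do. It uses the classical truncated second-moment method.

## 2 Preliminaries

Let $\mathcal A=[K]$ with $K\ge2$. The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d., and $\mu$ is the unknown law of $x_t$. In round $t$ the learner sees $x_t$, plays $a_t$, and observes $r_t(a_t)$. Define
$$f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x],\qquad \Delta(x,a)=\max_bf^*(x,b)-f^*(x,a),\qquad R_T=\sum_{t\le T}\Delta(x_t,a_t).$$

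Each $\mathcal F_i$ is a class of maps $\mathcal X\times\mathcal A\to[0,1]$ with finite VC-subgraph dimension. We make the usual measurability assumption: $\mathcal X$ is standard Borel, and each class has a jointly Borel parametrization by a standard Borel space.

We write $\mathbb E_x$ for the average over a fresh context. For a probability kernel $p$, put
$$\|h\|_p^2=\mathbb E_x\sum_ap(a|x)h(x,a)^2,\qquad b_i(p)=\inf_{f\in\mathcal F_i}\|f-f^*\|_p^2,\qquad B_i=\sup_pb_i(p).$$
The letter $C$ denotes a universal constant that may change between uses.

**Assumption 1 (Realizability).** Some class has $B_i=0$. The first such index is $i^*$.

### 2.1 Estimation Oracles

**Assumption 2 (Estimation Oracle).** There are known numbers $1\le d_1\le\dots\le d_M$, a constant $C_0$, and procedures $\mathrm{EstOracle}_i$ with outputs in $\mathcal F_1\cup\dots\cup\mathcal F_i$. Given $n\ge2$ i.i.d. observations collected under any kernel $p$, the output $\hat f$ of $\mathrm{EstOracle}_i$ satisfies, for each $\zeta\in(0,1)$ and with probability at least $1-\zeta$,
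$$\|\hat f-f^*\|_p^2\le\min_{j\le i}\Big\{C_0B_j+\frac{d_j\ln(Mn/\zeta)}n\Big\}.\tag{1}$$

This is the parametric rate used by Krishnamurthy et al. (2024). Least squares followed by hold-out selection attains it, with $d_j$ a constant multiple of the VC-subgraph dimension (see Györfi et al., 2002, Chapters 7, 9 and 11). We also call least squares directly.

**Assumption 3 (Least-Squares Oracle).** For any finite data set and any $i$, we can evaluate $\inf_{f\in\mathcal F_i}\sum_{(x,a,y)}(f(x,a)-y)^2$.

## 3 Algorithm

Our algorithm, Screen-IGW, takes $\delta\in(0,1/2]$ and exploration levels $0<u_1\le\dots\le u_M$ with $u_i\le\sqrt{d_i}$. Put $U_i=d_i/u_i$, so that $U_i\ge\max\{1,u_i\}$.

Epoch $m\ge1$ consists of $n_m=2^m$ training rounds followed by $n_m$ validation rounds. Let $m(t)$ be the epoch of round $t$, and define
$$\ell_m=\ln(14M^2n_m^2/\delta),\qquad \xi_{i,m}=d_i\ell_m/n_m,\qquad \sigma_m=\sqrt{K\ell_m/n_m}.$$

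In epoch $m$ the algorithm holds a class index $i_m$, estimated gaps $g_m(x,a)\in[0,1]$, and shortlists $G_m(x)\subseteq\mathcal A$. Each shortlist contains an arm $\hat a_m(x)$ with estimated gap zero. For $a\ne\hat a_m(x)$, let
$$p_m(a|x)=\frac1K\cdot\frac{\lambda_m(x,a)}{\lambda_m(x,a)+g_m(x,a)},\qquad
\lambda_m(x,a)=\begin{cases}U_{i_m}\sigma_m,&a\in G_m(x),\\ u_{i_m}\sigma_m,&a\notin G_m(x).\end{cases}\tag{2}$$
The arm $\hat a_m(x)$ receives the remaining probability, which is at least $1/K$.

A *screening rule* is a function $\rho:\mathcal X\times\mathcal A\to[0,1]$ with finitely many values whose shortlist $G^\rho(x)=\{a:\rho(x,a)=0\}$ is never empty. Section 3.2 constructs a list of rules $\rho_1,\rho_2,\dots$ in which $\rho_j$ depends only on $x_1,\dots,x_j$.

**Algorithm 1: Screen-IGW**

Start with $i_1=1$, $g_1\equiv0$, $G_1\equiv\mathcal A$ and pointer $j=1$. In each epoch $m$:

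1. Play $p_m$ throughout the epoch.
2. For each $i$, fit $\hat f_i$ by applying $\mathrm{EstOracle}_i$ to the training rounds. Let $\hat L$ denote the average squared loss on the validation rounds.
3. Set $i_{m+1}=\min\{i:\hat L(\hat f_i)\le\hat L(\hat f_M)+15\xi_{i,m}\}$.
4. Let $\hat\Delta(x,a)=\max_b\hat f_M(x,b)-\hat f_M(x,a)$ and $\rho=\rho_j$. Define
$$g^\rho(x,a)=\begin{cases}\max_{b\in G^\rho(x)}\hat f_M(x,b)-\hat f_M(x,a),&a\in G^\rho(x),\\ \max\{\hat\Delta(x,a),\rho(x,a)\},&a\notin G^\rho(x).\end{cases}$$
5. Let $\bar v$ and $\bar\chi$ be the validation averages of
$$v(x)=\max_a|g^\rho(x,a)-\hat\Delta(x,a)|,\qquad \chi(x)=\mathbf 1\Big\{\max_{a\in G^\rho(x)}\hat\Delta(x,a)>\sqrt{\sigma_m}\Big\}.$$
6. *Accept* $\rho$ if $\bar v\le128\,U_{i_{m+1}}\sigma_{m+1}$ and $\bar\chi\le u_{i_{m+1}}/U_{i_{m+1}}$.
7. If $\rho$ is accepted, set $(g_{m+1},G_{m+1})=(g^\rho,G^\rho)$. Otherwise set $(g_{m+1},G_{m+1})=(\hat\Delta,\mathcal A)$ and increase $j$ by one.

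### 3.1 Understanding Screen-IGW

Ordinary inverse gap weighting at level $u$ has per-round regret of order $(u+d/u)\sigma_m$. The first term pays for exploration and the second for estimation. Define the *ambiguity* of a rule as
$$\eta(\rho)=\mu\{x:G^\rho(x)\text{ contains a suboptimal arm}\}.$$

If the shortlists contain optimal arms, the kernel (2) instead has per-round regret of order
$$\big(u+\eta(\rho)U+d/U\big)\sigma_m.$$
With $U=d/u$ and $\eta(\rho)\le u/U$, this is of order $u\sigma_m$. The test on $\bar\chi$ enforces small ambiguity. The test on $\bar v$ limits the harm that an incorrect rule can do.

### 3.2 Screening Rules

A *probe* consists of a class index $i$, a finite set $S\subset\mathbb N\times\mathcal A$, rational labels $y\in[0,1]^S$, and a tolerance $\tau\in\{1,\frac12,\frac13,\dots\}$. The labels are artificial and need not be close to $f^*$. Define
$$\mathrm{loss}(f)=\sum_{(t,b)\in S}(f(x_t,b)-y_{t,b})^2,$$
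$$\Gamma(x,a)=\Big\{c\in\{0,\tau,\dots,1\}:\inf_{f\in\mathcal F_i}\big[\mathrm{loss}(f)+(f(x,a)-c)^2\big]\le2\tau^2\Big\}.$$
The probe's bracket is $\mathrm{lo}=\min\Gamma-\tau$ and $\mathrm{hi}=\max\Gamma+\tau$. Where $\Gamma$ is empty, the bracket is $[0,1]$.

A finite set of probes defines a rule. Let $\mathrm{Lo}$ be the largest of their lower brackets and $\mathrm{Hi}$ the smallest of their upper brackets, and put
$$\rho(x,a)=\tfrac12\Big(\max_b\mathrm{Lo}(x,b)-\mathrm{Hi}(x,a)\Big)_+.\tag{3}$$
At a context where (3) is positive for every arm, reset $\rho(x,\cdot)$ to zero. The empty set of probes gives $\rho\equiv0$.

There are countably many finite sets of probes. Fix in advance a list in which each appears infinitely often. By padding with the empty set, we arrange that entry $j$ mentions only rounds $t\le j$ and has $\sum(1+1/\tau)\le j$. Evaluating the current rule at a context in round $t$ then takes $O(K\log t)$ least-squares calls, each on $O(K\log t)$ points.

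**Theorem 1.** *Under Assumption 1, the following holds almost surely. For every $\eta>0$, the list contains a rule $\rho$ with $\eta(\rho)<\eta$ and with $\rho(x,\cdot)\le\Delta(x,\cdot)/2$ for $\mu$-almost every $x$.*

The proof is in Appendix C.

## 4 Main Result

Call epoch $m$ *safe for class $i$* if $C_0B_i\le\xi_{i,m}$. Safe epochs form an initial segment, and every epoch is safe for $i^*$. Let $\beta_j$ be the total length of the epochs with $i_m\le j$, and let $\beta_0=0$.

**Theorem 2.** *Run Screen-IGW under Assumptions 2 and 3.*

*(a) With probability at least $1-\delta$, for all $j\le i$ and all $T$ such that $m(T)$ is safe for $i$,*
$$R_T\le C\Big(\beta_{j-1}+\frac{d_i}{u_j}\sqrt{KT\ln(MT/\delta)}\Big).$$

*(b) If Assumption 1 also holds, then almost surely*
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{KT\ln T}}\le611\,u_{i^*}.$$
*The same bound holds with $\mathbb E R_T$ in place of $R_T$.*

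The proof is in Appendix B. With $u_i=\sqrt{d_i}$, part (a) gives Theorem 2 of Krishnamurthy and Athey (2021) for their hold-out test, without their logarithmic factor on $\beta_{j-1}$. Lemma 2 recovers their bounds on $\beta_{i^*-1}$. Smaller exploration levels give the improvement.

**Corollary 1.** *Under Assumptions 1–3, take $u_i=1$ for all $i$. With probability at least $1-\delta$, we have $R_T\le Cd_{i^*}\sqrt{KT\ln(MT/\delta)}$ for all $T$. Almost surely, $R_T\le700\sqrt{KT\ln T}$ for all large $T$.*

This keeps the uniform bound of their Corollary 4 and removes $\sqrt{d_{i^*}}$ from the leading term of their Corollaries 3 and 5.

**Corollary 2.** *Under Assumptions 1–3, let $\varepsilon\in(0,1]$ and take $u_i=\varepsilon/(700\sqrt K)$ for all $i$. There is an almost surely finite random variable $\beta^\dagger$ such that*
$$R_T\le\beta^\dagger+\varepsilon\sqrt{T\ln T}\qquad\text{for all }T.$$
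*Moreover, $\mathbb E R_T\le\varepsilon\sqrt{T\ln T}$ for all large $T$.*

Both corollaries follow by substitution, with $j=1$ and $i=i^*$ in part (a). They cannot be improved, even for one known class and a known context distribution.

**Theorem 3.** *Let $K\ge2$ and $k\ge12$. There are a context distribution, a class $\mathcal F$ of VC-subgraph dimension less than $8k$, and a model $f_0\in\mathcal F$ such that, with Bernoulli rewards, every algorithm satisfies the following.*

*(a) If $\mathbb P_{f_0}\big(R_T\le u\sqrt{KT\ln T}\big)\to1$ for some $u>0$, then for infinitely many $T$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\Big(R_T\ge2^{-15}\,\frac ku\sqrt{KT\ln T}\Big)\ge\frac34.$$

*(b) For some fixed $f\in\mathcal F$, the ratio $R_T/\sqrt{T\ln T}$ does not tend to zero in probability.*

The proof is in Appendix D.

**Implications.** Corollary 2 and Theorem 3(b) determine the instance-wise rate. Every positive multiple of $\sqrt{T\ln T}$ is attainable, and in general no smaller order is. Theorem 3(a) shows that an eventual constant $u$ forces a uniform constant of order $d/u$. So the two parts of Theorem 2 are jointly tight in $u$, $d$, $K$ and $T$, including the logarithm.

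**Infinite classes.** For $M=\infty$, use the first $m$ classes in epoch $m$, replacing $M$ by $m$ in $\ell_m$ and in Algorithm 1. The proof of part (b) is unchanged once the first $i^*$ epochs are counted as bad in the sense of Appendix A.3. Thus one algorithm satisfies Corollary 2 whenever $f^*$ lies in a given countable union of VC-subgraph classes.

## 5 Conclusion

Once a regret bound may include an instance-dependent additive term, the minimax rate of the realizable class is no longer the limit. The class complexity, the number of arms and the number of classes can all be removed from the leading term, which has order exactly $\sqrt{T\ln T}$.

**Limitations.** The improvement is asymptotic. We give no explicit bound on $\beta^\dagger$, and it can be far larger than the additive term of Mod-IGW. By Theorem 3(a), for small $\varepsilon$ it cannot be bounded in terms of the class complexities, $K$, $M$ and the misspecification errors. Our enumeration of rules is not designed for practical speed. The algorithm also makes small least-squares calls in every round, whereas Mod-IGW calls its oracles only between epochs.

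## A Additional Preliminaries

### A.1 Additional Notation

For estimated gaps $g$ with values in $[0,1]$ and a set of arms $G$, define the *slack*
$$s_G(g)(x)=\max_{a\in G}\max\big\{\Delta(x,a)/2-g(x,a),\ g(x,a)-2\Delta(x,a),\ 0\big\}.$$
The slack is at most $1$, and it is $1$-Lipschitz in $g(x,\cdot)$ for the supremum norm. For arms in $G$,
$$\Delta\le2g+2s_G(g),\qquad g\le2\Delta+s_G(g).\tag{4}$$

Write $s=s_{\mathcal A}$ and $Z_m=\mathbb E_x\,s(g_m)$. Write $\hat Z_{m+1}=\mathbb E_x\,s(\hat\Delta)$ for the function $\hat\Delta$ computed at the end of epoch $m$. Define
$$\bar r_m=\mathbb E_x\sum_ap_m(a|x)\Delta(x,a),\qquad \bar R_T=\sum_{t\le T}\bar r_{m(t)}.$$

The epoch schedule gives
$$t/4\le n_{m(t)}\le2t,\qquad \sigma_m\le\sqrt2\,\sigma_{m+1},\qquad \ell_m/n_m\le\sigma_{m+1}^2.$$

### A.2 A Property of the Action Selection Kernel

**Lemma 1.** *Fix a context and a set $G$ that contains an optimal arm. Let $\lambda>0$, and suppose $p(a)\ge\lambda/(K(\lambda+g(a)))$ for all $a\in G$. For a model $f$, let $g'(a)=\max_{b\in G}f(b)-f(a)$ on $G$. Then*
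$$s_G(g')\le\frac{\lambda+s_G(g)}{16}+\frac{16K}\lambda\sum_ap(a)(f(a)-f^*(a))^2.$$

*Proof.* Let $h=f-f^*$, and let $2c$ denote the right side. By the AM–GM inequality and (4), each $a\in G$ satisfies
$$|h(a)|\le\frac{\lambda+g(a)}{32}+\frac{8h(a)^2}{\lambda+g(a)}\le\frac{\Delta(a)}2+c.$$
Comparing $a$ with an optimal arm in $G$ gives $g'(a)\ge\Delta(a)/2-2c$. If $b$ maximizes $f$ on $G$, then
$$g'(a)=\Delta(a)-\Delta(b)+h(b)-h(a)\le\tfrac32\Delta(a)+2c.\qquad\square$$

### A.3 High-Probability Events

We use the following form of Bernstein's inequality. Suppose $|X|\le1$, $\mathbb EX=e\ge0$ and $\mathbb EX^2\le4e$. With probability at least $1-2\zeta$, the mean of $n$ independent copies of $X$ is within $e/2+6\ln(1/\zeta)/n$ of $e$. This applies to $[0,1]$-valued variables and to the excess loss $(f-r)^2-(f^*-r)^2$.

Let $e_i=\|\hat f_i-f^*\|_{p_m}^2$. Call epoch $m$ *good* if, for every $i$,
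$$e_i\le\min_{j\le i}\{C_0B_j+\xi_{j,m}\},\qquad |\hat L(\hat f_i)-\hat L(f^*)-e_i|\le\frac{e_i}2+\frac{6\ell_m}{n_m},$$
and also
$$|\bar v-\mathbb E_xv|\le\frac{\mathbb E_xv}2+\frac{6\ell_m}{n_m},\qquad |\bar\chi-\mathbb E_x\chi|\le\sqrt{\ell_m/n_m}.$$
Otherwise call it *bad*. Epoch $0$ counts as good.

The pointer in epoch $m$ is at most $m$. Hence $\hat f_i$, $v$ and $\chi$ are determined before validation starts. Apply (1), Bernstein's inequality and Hoeffding's inequality with $\zeta=\delta/(14Mn_m)$. This gives
$$\mathbb P(m\text{ is bad})\le(3M+4)\zeta\le\frac\delta{2n_m}.\tag{5}$$
So all epochs are good with probability at least $1-\delta/2$. By Borel–Cantelli, almost surely only finitely many are bad.

Since $e^y\le1+2y$ on $[0,1]$, the process $\exp(R_T-2\bar R_T)$ is a supermartingale. Ville's inequality gives, for every $c>0$,
$$\mathbb P\Big(\sup_T\,(R_T-2\bar R_T)>c\Big)\le e^{-c}.\tag{6}$$

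### A.4 The Class Index

**Lemma 2.** *Let epoch $m$ be good. If it is safe for $i$, then $i_{m+1}\le i$. Under Assumption 1, if $i_{m+1}<i^*$, then $\min_{j<i^*}b_j(p_m)\le57\xi_{i^*,m}$.*

*Proof.* Safety gives $e_i\le2\xi_{i,m}$. Hence
$$\hat L(\hat f_i)-\hat L(\hat f_M)\le\tfrac32e_i+12\ell_m/n_m\le15\xi_{i,m},$$
which proves the first claim.

Now let $i=i_{m+1}<i^*$. Since $e_M\le\xi_{i^*,m}$,
$$e_i/2\le\tfrac32e_M+12\ell_m/n_m+15\xi_{i,m}\le28.5\,\xi_{i^*,m}.$$
The second claim follows because $\hat f_i$ lies in a class of index less than $i^*$. $\square$

Suppose $i^*>1$, and let $b=\min_{j<i^*}b_j(\mathrm{unif})$. This is positive because $B_j\le Kb_j(\mathrm{unif})$. By (2), every $j<i^*$ has $b_j(p_m)\ge\frac b2\min\{1,u_1\sigma_m\}$. Since $\xi_{i^*,m}=o(\sigma_m)$, Lemma 2 shows that
$$\text{almost surely, } i_m=i^*\text{ for all large }m.\tag{7}$$
If $i^*=1$, then (7) follows from the first claim of the lemma.

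When all epochs are good, the same inequalities give
$$\beta_{i^*-1}=\tilde O\Big(\frac{d_{i^*}}b+\frac{d_{i^*}^2}{Ku_1^2b^2}\Big).$$
If $b_j(p)\ge\kappa$ for all $p$ and all $j<i^*$, they give $\beta_{i^*-1}=\tilde O(d_{i^*}/\kappa)$.

## B Analyzing Screen-IGW

### B.1 Inductive Argument

Fix a class $i$. Let $\alpha_m=\min\{1,d_i\sigma_m/u_{i_m}\}$ if epochs $m-1$ and $m$ are both good, and let $\alpha_m=1$ otherwise.

**Lemma 3.** *If epoch $m$ is safe for $i$, then*
$$\bar r_m\le2\alpha_m+2Z_m,\qquad \hat Z_{m+1}\le\frac{Z_m}{16}+33\alpha_m,\qquad Z_{m+1}\le\hat Z_{m+1}+268\alpha_{m+1}.$$

*Proof.* Each left side is at most $1$, so we may assume that the $\alpha$ on the right is less than $1$.

Suppose $\alpha_m<1$. Then $i_m\le i$ by Lemma 2, so $u_{i_m}\sigma_m\le U_{i_m}\sigma_m\le\alpha_m$. By (2), $\sum_ap_mg_m\le U_{i_m}\sigma_m$. Together with (4), this gives the first bound.

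For the second, apply Lemma 1 with $G=\mathcal A$, $\lambda=u_{i_m}\sigma_m$ and $f=\hat f_M$. Take expectations and use $Ke_M\le2d_i\sigma_m^2$.

Suppose $\alpha_{m+1}<1$. Then epoch $m$ is good, so $i_{m+1}\le i$ and $\sigma_{m+1}\le U_{i_{m+1}}\sigma_{m+1}\le\alpha_{m+1}$. If the rule is rejected, then $Z_{m+1}=\hat Z_{m+1}$. If it is accepted, the Lipschitz property of the slack gives
$$Z_{m+1}-\hat Z_{m+1}\le\mathbb E_xv\le2\bar v+12\ell_m/n_m\le256\alpha_{m+1}+12\sigma_{m+1}^2\le268\alpha_{m+1}.\qquad\square$$

### B.2 Proof of Theorem 2(a)

Let $m(T)$ be safe for $i$. By Lemma 3,
$$Z_{m+1}\le Z_m/16+33\alpha_m+268\alpha_{m+1}.$$
Multiply by $n_{m+1}=2n_m$ and sum over $m<m(T)$. Since $n_1Z_1\le2$,
$$\frac78\sum_{m\le m(T)}n_mZ_m\le2+334\sum_{m\le m(T)}n_m\alpha_m.$$

The first bound of Lemma 3 now gives $\bar R_T\le C\big(1+\sum_{m\le m(T)}n_m\alpha_m\big)$. Separate the epochs with $i_m<j$, the bad epochs and their successors, and all other epochs. This yields
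$$\bar R_T\le C\Big(\beta_{j-1}+\frac{d_i}{u_j}\sqrt{KT\ell_{m(T)}}+\sum_{m\le m(T)}n_m\mathbf 1\{m\text{ is bad}\}\Big).\tag{8}$$

By (5) and (6), with probability at least $1-\delta$, no epoch is bad and
$$R_T\le2\bar R_T+\min\{T,\ln(2/\delta)\}\qquad\text{for all }T.$$
The last term is at most $\sqrt{T\ln(2/\delta)}$. Since $d_i/u_j\ge1$ and $\ell_{m(T)}\le C\ln(MT/\delta)$, part (a) follows. $\square$

### B.3 The Pointer Stops

For the rest of this appendix, Assumption 1 holds, $i=i^*$, $u=u_{i^*}$ and $U=U_{i^*}$. We work on the probability-one event on which Theorem 1 and (7) hold and all large epochs are good.

For large $m$ we have $\alpha_m=U\sigma_m$. Lemma 3 and $\sigma_m\le\sqrt2\,\sigma_{m+1}$ then give
$$\limsup_m\frac{\hat Z_m}{U\sigma_m}\le\frac{\sqrt2\,(268/16+33)}{1-\sqrt2/16}<78,\qquad Z_m=O(\sigma_m).\tag{9}$$

**Lemma 4.** *One rule $\rho$ is accepted in all large epochs. It has $\eta(\rho)\le u/U$, and $G^\rho(x)$ contains an optimal arm for almost every $x$.*

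*Proof.* We first show that, for any fixed rule $\rho$, the statistic $\bar\chi$ tends to $\eta(\rho)$ along the epochs in which $\rho$ is tested. By (9) and Markov's inequality, the set where $s(\hat\Delta)>\sqrt{\sigma_m}$ has measure tending to zero. Outside this set, (4) gives:

- $\chi(x)=0$ if every arm in $G^\rho(x)$ is optimal;
- $\chi(x)=1$ if some arm in $G^\rho(x)$ has gap greater than $4\sqrt{\sigma_m}$.

So $\mathbb E_x\chi\to\eta(\rho)$. Since large epochs are good, $\bar\chi\to\eta(\rho)$ as well.

By Theorem 1, there is a rule $\rho^\circ$ with $\rho^\circ\le\Delta/2$ almost everywhere and $\eta(\rho^\circ)<u/U$. At almost every context its shortlist contains an optimal arm $a^*$. On the shortlist,
$$|g^{\rho^\circ}-\hat\Delta|=\min_{b\in G^{\rho^\circ}}\hat\Delta(b)\le\hat\Delta(a^*)\le s(\hat\Delta).$$
Off the shortlist,
$$|g^{\rho^\circ}-\hat\Delta|=(\rho^\circ-\hat\Delta)_+\le(\Delta/2-\hat\Delta)_+\le s(\hat\Delta).$$
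Hence, when $\rho^\circ$ is tested in a large epoch,
$$\bar v\le\tfrac32\hat Z_{m+1}+6\ell_m/n_m\le(117+o(1))\,U\sigma_{m+1}.$$

So $\rho^\circ$ is accepted whenever it is tested late enough. It occurs infinitely often in the list, and the pointer never skips an entry. Therefore the pointer stops at some rule $\rho$, which is accepted from then on.

The first paragraph gives $\eta(\rho)\le u/U$. For large $m$, the arm $\hat a_m(x)$ lies in $G^\rho(x)$ and has estimated gap zero. By (4) and (9),
$$\mathbb E_x\min_{a\in G^\rho(x)}\Delta(x,a)\le2Z_m\to0.$$
The left side does not depend on $m$, so it is zero. $\square$

### B.4 Proof of Theorem 2(b)

Let $\rho$ be the rule of Lemma 4 and let $G=G^\rho$. Let $W$ be the set of contexts whose shortlist contains a suboptimal arm, so that $\mu(W)\le u/U$. Put
$$Y_m=\mathbb E_x\big[\mathbf 1_W(x)\,s_{G(x)}(g_m)(x)\big].$$

For large $m$ and almost every $x$, Lemma 1 applies to the set $G(x)$ with the larger value $\lambda=U\sigma_m$ and with $f=\hat f_M$. Its $g'$ equals $g_{m+1}$ on $G(x)$. Integrate over $W$ and use $Ke_M\le d_{i^*}\sigma_m^2=uU\sigma_m^2$. This gives
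$$Y_{m+1}\le\frac{u\sigma_m+Y_m}{16}+16u\sigma_m.$$
Therefore
$$\limsup_m\frac{Y_m}{\sigma_m}\le\frac{\sqrt2\,(16+1/16)}{1-\sqrt2/16}\,u<25u.$$

Shortlisted arms cause no regret outside $W$. By (2) and (4), their contribution to $\bar r_m$ is at most
$$2\mu(W)U\sigma_m+2Y_m\le2u\sigma_m+2Y_m.$$

Every other arm has $g_m\ge\rho_{\min}$, where $\rho_{\min}$ is the smallest positive value of $\rho$. It is played with probability at most $u\sigma_m/(Kg_m)$. By (4), these arms contribute at most $2u\sigma_m(1+Z_m/\rho_{\min})$.

Adding the two contributions and using $Z_m\to0$ gives $\limsup_m\bar r_m/\sigma_m\le54u$. Also,
$$\sum_{t\le T}\sigma_{m(t)}\le4\sqrt{KT\ell_{m(T)}}=(4\sqrt2+o(1))\sqrt{KT\ln T}.$$
So $X_T=\bar R_T/\sqrt{KT\ln T}$ satisfies $\limsup_TX_T\le216\sqrt2\,u$ almost surely. By (6), $\sup_T(R_T-2\bar R_T)$ is almost surely finite. Since $432\sqrt2<611$, the almost sure bound follows.

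For the expectation, use (8) with $j=1$. For $T\ge2$ it gives $X_T\le A+A_T$, where $A$ is a deterministic constant and $A_T\ge0$ collects the bad epochs. By (5), $\mathbb EA_T\to0$. The reverse Fatou lemma gives
$$\limsup_T\mathbb EX_T\le\limsup_T\mathbb E\min\{X_T,A\}\le216\sqrt2\,u.$$
Since $\mathbb ER_T=\mathbb E\bar R_T$, the proof is complete. $\square$

## C Analyzing the Screening Rules

Let $\nu$ be the product of $\mu$ and the uniform law on arms. Call a probe *sound* if $\mathrm{lo}\le f^*\le\mathrm{hi}$ holds $\nu$-almost everywhere.

**Lemma 5.** *Suppose Assumption 1 holds, and fix rationals $c_0<c_1$. Almost surely, the following holds for $\nu$-almost every pair $z=(x,a)$.*

- *If $f^*(z)\le c_0$, some sound probe has $\mathrm{hi}(z)<c_1$.*
- *If $f^*(z)\ge c_1$, some sound probe has $\mathrm{lo}(z)>c_0$.*

*Proof.* We use only probes for the class $\mathcal F=\mathcal F_{i^*}$. Two facts follow from the definition of $\Gamma$.

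- **(P1)** If $f\in\mathcal F$ has $\mathrm{loss}(f)\le\tau^2$, then $\Gamma$ is nowhere empty and $\mathrm{lo}\le f\le\mathrm{hi}$ everywhere.
- **(P2)** If $\Gamma(z)\ne\emptyset$, some $f\in\mathcal F$ has $\mathrm{loss}(f)\le4\tau^2$ and $f(z)\ge\mathrm{hi}(z)-3\tau$. The symmetric statement holds for $\mathrm{lo}$.

*Step 1: shrinking neighborhoods.* Let $S_n=\{2,4,\dots,2n\}\times\mathcal A$ and
$$V_n=\{f\in\mathcal F:|f(x_t,a)-f^*(x_t,a)|\le1/n\text{ for all }(t,a)\in S_n\}.$$
These sets decrease in $n$. By Assumption 1, some sequence in $\mathcal F$ converges to $f^*$ almost everywhere. So almost surely every $V_n$ is nonempty.

A bounded VC-subgraph class has finite uniform $L^1$ covering numbers. Hence the functions $x\mapsto\sum_a|f(x,a)-f^*(x,a)|$, $f\in\mathcal F$, obey the uniform strong law of large numbers (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.4.3). So almost surely
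$$\sup_{f\in V_n}\|f-f^*\|_{L^1(\nu)}\to0.\tag{10}$$
Condition on even-indexed contexts with these properties.

*Step 2: a maximal tuple.* For a tuple $w$ of $k$ context–arm pairs, define
$$\Lambda(w)=\bigcap_n\overline{\{f(w):f\in V_n\}}\subseteq[0,1]^k.$$
Call $w$ *split* if, for each $J\subseteq[k]$, some $y\in\Lambda(w)$ has $y_l\ge c_1$ for $l\in J$ and $y_l\le c_0$ for $l\notin J$. Call such a $y$ a *witness* for $J$.

The empty tuple is split. A split tuple is shattered by $\mathcal F$ at level $(c_0+c_1)/2$, so its length is bounded. Let $k$ be the largest length for which split tuples have positive $\nu^k$-measure.

By Fubini's theorem, almost every split $k$-tuple $w$ has the property that $(w,z)$ is not split for almost every $z$. Disjoint blocks of odd-indexed contexts are i.i.d. and independent of the even-indexed ones. So almost surely some such $w$ is formed from odd-indexed contexts and suitable arms. Fix this $w$, and fix one witness for each $J$.

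*Step 3: sound probes.* For a witness $y$, choose $f_N\in V_N$ with $f_N(w)\to y$. By (10), a subsequence converges to $f^*$ almost everywhere. Hence
$$(y,f^*(z))\in\Lambda(w,z)\quad\text{for almost every }z.\tag{11}$$

Define a probe $P_{y,n}$ as follows. Its tolerance is $\tau=1/(3n)$. Its points are those of $S_n$ and those of $w$. Its labels are rational and lie within Euclidean distance $\tau/2$ of the vector that equals $f^*$ on $S_n$ and $y$ on $w$.

For fixed $n$, we have $\mathrm{loss}(f_N)\le\tau^2$ for all large $N$. By (P1) and almost everywhere convergence, $P_{y,n}$ is sound and its $\Gamma$ is nowhere empty.

*Step 4: tight brackets.* Take $z$ with $f^*(z)\le c_0$ such that $(w,z)$ is not split and (11) holds for every chosen witness. By (11), $\Lambda(w,z)$ realizes every pattern whose last coordinate is low. It therefore misses a pattern whose last coordinate is high. So some witness $y$ has no extension $(y,c)\in\Lambda(w,z)$ with $c\ge c_1$.

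Suppose that $P_{y,n}$ had $\mathrm{hi}(z)\ge c_1$ for every $n$. By (P2), there would be $f'_n\in\mathcal F$ with $f'_n(z)\ge c_1-1/n$ and $\mathrm{loss}(f'_n)\le4\tau^2$. Then $f'_n$ is within $2.5\tau<1/n$ of $f^*$ on $S_n$ and of $y$ on $w$. In particular $f'_n\in V_n$ and $f'_n(w)\to y$.

Any limit point of $(f'_n(w),f'_n(z))$ is then an extension of $y$ in $\Lambda(w,z)$ with last coordinate at least $c_1$. This is a contradiction, which proves the first claim. The second is symmetric. $\square$

**Proof of Theorem 1.** Apply Lemma 5 to all rational pairs $c_0<c_1$. Almost everywhere, the infimum of the sound upper brackets and the supremum of the sound lower brackets both equal $f^*$.

Enumerate the sound probes, and let $\rho^{(n)}$ be the rule built from the first $n$ of them. By (3), for almost every $x$, the vector $\rho^{(n)}(x,\cdot)$ increases to $\Delta(x,\cdot)/2$. There are finitely many arms, so for almost every $x$ the shortlist eventually contains only optimal arms. Hence $\eta(\rho^{(n)})\to0$. $\square$

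## D The Lower Bound

### D.1 Construction

Choose primes $q_1\ge4K$ and $q_l\ge(q_1\cdots q_{l-1})^l$. Let $\mathcal X=\prod_{l\ge1}(\mathbb F_{q_l}^k\times\mathbb F_{q_l})$, with the uniform product law $\mu$. Write $x^l$ for the $l$-th symbol of $x$. For a finite word $w$, let $[w]$ be the set of contexts that begin with $w$.

At level $l$, for $\theta\in\mathbb F_{q_l}^k$, let $H_\theta=\{(v,y):y=\langle\theta,v\rangle\}$. These sets have probability $1/q_l$ and are pairwise independent. Their VC dimension is at most $k$, because the vectors $v$ of a shattered set must be linearly independent.

For $a\in[K-1]$, say that the symbol $(\theta,\langle\theta,\theta\rangle+a)$ *marks* $(\theta,a)$. This symbol is not in $H_\theta$. All other symbols, including $0$, are *blank*. The fractions of blank symbols satisfy $\prod_l(1-(K-1)/q_l)\ge1/2$.

For $\omega\in\mathcal X$, let $l(x)$ be the first level at which $x$ differs from $\omega$. Set $f_\omega(x,K)=1/2$. For $a<K$, set
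$$f_\omega(x,a)=\begin{cases}3/4,&\text{if }l=l(x)<\infty,\ \omega^l\text{ marks some }(\theta,a),\text{ and }x^l\in H_\theta,\\ 1/4,&\text{otherwise.}\end{cases}$$
Let $\mathcal F=\{f_\omega:\omega\in\mathcal X\}$. For a finite word $w$, write $f_w$ for the model of $w$ padded with zeros, and $\mathbb P_w$ for the corresponding law. Let $f_0$ be the model of the empty word.

**Lemma 6.** *The VC-subgraph dimension of $\mathcal F$ is less than $8k$.*

*Proof.* Fix a set $S$ of $n=8k$ context–arm pairs. We count the subsets of $S$ on which some $f_\omega$ equals $3/4$.

Given $\omega$, let $S'$ consist of the pairs at which $l(x)$ takes its largest value $l^*$. The set $S'$ is cut out of $S$ by some $[w]$. Such sets form a laminar family, so there are at most $2n$ choices of $S'$.

Outside $S'$, the values of $f_\omega$ are determined by $S'$. Indeed, $\omega$ agrees with the contexts of $S'$ at all levels below $l^*$.

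On $S'$, the subset is empty or involves a single arm, for which there are at most $n$ choices. If all contexts of $S'$ share their symbol at level $l^*$, the arm determines the subset. Otherwise $l^*$ is the first level at which these contexts differ, so $S'$ determines $l^*$. Sauer's lemma then leaves at most $(en/k)^k$ possibilities.

The total is at most $6n^2(en/k)^k=384k^2(8e)^k$, which is less than $2^{8k}$ for $k\ge12$. $\square$

### D.2 Hiding an Improvement

**Lemma 7.** *Let $w$ be a finite word and let $\pi=\mu([w])$. Suppose $\mathbb P_w\big(R_T\le u\sqrt{KT\ln T}\big)\to1$. Then there are arbitrarily large $T$ for which some proper finite extension $w'$ of $w$ satisfies*
$$\mathbb P_{w'}\Big(R_T\ge2^{-15}\,\frac{\pi k}u\sqrt{KT\ln T}\Big)\ge\frac34.$$

*Proof.* All limits are taken as the level $l$ tends to infinity. Let
$$q=q_l,\qquad Q=q^k,\qquad N=\lfloor q\ln Q/12\rfloor.$$
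Let $\gamma$ be the measure of the contexts with a given prefix of length $l-1$. Then $\gamma\to0$ and $\gamma=q^{-o(1)}$. Let $T$ be the largest integer with
$$128\,u\gamma\sqrt{T\ln T/K}\le\pi N.\tag{12}$$
Then $T=q^{2+o(1)}$. In particular, $T\le q^3\le Q^{1/4}$ for large $l$.

*Step 1: a rarely explored cell.* A *cell* is a pair $([\tilde w],a)$, where $a<K$ and $\tilde w$ extends $w$ to length $l-1$ by blank symbols. There are at least $K\pi/(4\gamma)$ cells.

Under $\mathbb P_w$, each pull in a cell costs $1/4$. On the event $\{R_T\le u\sqrt{KT\ln T}\}$, the average number of pulls per cell is therefore at most $N/8$, by (12). By Markov's inequality, there is a cell $([\tilde w],a)$ for which the event
$$E=\{\text{the cell is pulled at most }N\text{ times by round }T\}$$
has $\mathbb P_w(E)\ge7/8-o(1)$.

For $\theta\in\mathbb F_q^k$, let $w_\theta$ be $\tilde w$ followed by the symbol that marks $(\theta,a)$. Let $h_\theta(x)=\mathbf 1\{x\in[\tilde w],\ x^l\in H_\theta\}$. The models $f_{w_\theta}$ and $f_w$ differ only at arm $a$ on $\{h_\theta=1\}$, where they equal $3/4$ and $1/4$.

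*Step 2: truncated likelihood ratios.* Expectations in Steps 2 and 3 are under $\mathbb P_w$. Let $I_t$ indicate that round $t$ is one of the first $N$ pulls of the cell. In such a round, let $\psi_t=2$ if the reward is $1$, and $\psi_t=-2/3$ otherwise. Given the past, the context and the arm, $\psi_t$ has mean $0$ and variance $4/3$.

Set $L_{\theta,0}=1$ and
$$c_{\theta,t}=L_{\theta,t-1}\mathbf 1\{L_{\theta,t-1}\le Q^{1/8}\},\qquad L_{\theta,t}=L_{\theta,t-1}+I_t\psi_t\,c_{\theta,t}\,h_\theta(x_t).$$
On $E\cap\{L_{\theta,T}\le Q^{1/8}\}$, the variable $L_{\theta,T}$ is the likelihood ratio of $\mathbb P_{w_\theta}$ to $\mathbb P_w$ over $T$ rounds. Let $\bar L_t=Q^{-1}\sum_\theta L_{\theta,t}$ and $D_t=Q^{-1}\sum_\theta L_{\theta,t}^2$. Then
$$\frac1Q\sum_\theta\mathbb P_{w_\theta}(E)\ge\mathbb P_w(E)-\mathbb E|\bar L_T-1|-Q^{-1/8}\,\mathbb ED_T.\tag{13}$$

*Step 3: both error terms vanish.* For $p=1,2$, define
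$$\phi_{p,t}=\mathbf 1\{x_t\in[\tilde w]\}\,\frac1Q\sum_\theta c_{\theta,t}^p\big(h_\theta(x_t)-1/q\big).$$
The coefficients are fixed before $x_t$ is drawn. Pairwise independence gives $\mathbb E\phi_{1,t}^2\le Q^{-3/4}$ and $\mathbb E|\phi_{2,t}|\le Q^{-1/4}$. These bounds hold however the arm is chosen after seeing $x_t$.

The increments of the martingale $\bar L_t$ have absolute value at most $I_t|\psi_t|\big(\bar L_{t-1}/q+|\phi_{1,t}|\big)$. Let $V=\mathbb E(\bar L_T-1)^2$, which is finite. Since $\sum_tI_t\le N$, Doob's $L^2$ inequality gives
$$V\le\frac83\Big(\frac{4N(1+V)}{q^2}+TQ^{-3/4}\Big).$$
As $N/q^2\to0$ and $T\le Q^{1/4}$, we get $V\to0$.

Given the past, the context and the arm, the conditional mean of $D_t$ is at most
$$e^{4I_t/(3q)}D_{t-1}+\tfrac43|\phi_{2,t}|.$$
Multiply by $\exp\big(-4(I_1+\dots+I_t)/(3q)\big)$, take expectations, and iterate. This gives
$$\mathbb ED_T\le e^{4N/(3q)}\big(1+\tfrac43TQ^{-1/4}\big)\le3Q^{1/9}.$$
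So by (13), some $\theta$ has $\mathbb P_{w_\theta}(E)\ge7/8-o(1)$.

*Step 4: regret.* By (12) and $\ln T=(2+o(1))\ln q$,
$$\frac{T\gamma}q=(1+o(1))\frac{\pi k}{3072\,u}\sqrt{KT\ln T},\qquad N=o\big(\sqrt{T\ln T}\big).$$
The number of rounds with $h_\theta(x_t)=1$ is binomial with mean $T\gamma/q\to\infty$. It is at least $T\gamma/(2q)$ with probability $1-o(1)$.

On $E$, arm $a$ is played in at most $N$ of these rounds, and each of the others costs at least $1/4$ under $f_{w_\theta}$. So with $\mathbb P_{w_\theta}$-probability at least $7/8-o(1)$,
$$R_T\ge\frac14\Big(\frac{T\gamma}{2q}-N\Big)=(1+o(1))\frac{\pi k}{24576\,u}\sqrt{KT\ln T}.$$
Take $w'=w_\theta$ and $l$ large. $\square$

### D.3 Proof of Theorem 3

Lemma 6 gives the dimension bound. Part (a) is Lemma 7 for the empty word.

For part (b), suppose that $R_T/\sqrt{T\ln T}\to0$ in probability under every $f\in\mathcal F$. Then Lemma 7 applies to every finite word with every $u>0$.

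Start from the empty word $w_0$. Given $w_{n-1}$, apply the lemma with $u$ small enough. This gives a proper extension $w_n$ and a horizon $T_n\ge n+1$ such that
$$\mathbb P_{w_n}\big(R_{T_n}\ge n\sqrt{T_n\ln T_n}\big)\ge3/4.$$
Pad $w_n$ with zeros until $T_n\,\mu([w_n])\le1/4$. Padding does not change $f_{w_n}$.

The words $w_n$ converge to some $\omega\in\mathcal X$, and $f_\omega=f_{w_n}$ outside $[w_n]$. With probability at least $3/4$, no context falls in $[w_n]$ by round $T_n$. The runs under the two models can be coupled to agree on this event. Therefore
$$\mathbb P_{f_\omega}\big(R_{T_n}\ge n\sqrt{T_n\ln T_n}\big)\ge1/2\qquad\text{for every }n,$$
which contradicts the supposition. $\square$
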